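\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.8cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\re}{Re}

\title{A Note on Riskless Frontrunning with Linear Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An investor pays quadratic transaction costs on $[0,T]$ and sees the price $\Delta$ units of time ahead. We ask how much she can earn on average if she is not allowed to lose. For square integrable martingale prices this restriction costs nothing. In every model she can secure, path by path, the fraction $4\Delta T/(T+\Delta)^2$ of the profit under full foresight, and no larger fraction works for all models. Under a conditional support assumption, her riskless value divided by $\Delta$ converges, as $\Delta\downarrow0$, to a multiple of a squared semimartingale norm of the price. In particular, it is then of order $\Delta$ only for semimartingales. For fractional Brownian motion with Hurst parameter $H\neq1/2$ the riskless value is asymptotic, as $\Delta/T\to0$, to a constant times $\Delta^HT^{1+H}$. We characterize the constant and compute it up to a factor of two.
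\\
\\
\textbf{Keywords: }Linear Price Impact, Frontrunner, Arbitrage, Semimartingale Norm, Fractional Brownian Motion
\end{abstract}

\maketitle

\section{The Setup and the General Results}
\noindent
Fix a horizon $T<\infty$ and a filtered probability space $(\Omega,\F,(\F_t)_{0\le t\le T},\mathbb P)$ under the usual conditions. The price of a risky asset is an adapted RCLL process $S$, and the interest rate is zero. As in \cite{AC}, trading at the rate $\phi_t$ is executed at the price $S_t+\frac\Lambda2\phi_t$, where $\Lambda>0$ is a constant.

Our investor is the frontrunner of \cite{BDR,DG}. For some $\Delta\in[0,T)$, her filtration is $(\F_{(t+\Delta)\wedge T})_{0\le t\le T}$. Let $\mathcal A^\Delta$ be the set of processes $\phi$ which are progressively measurable for this filtration and satisfy $\int_0^T\phi_t^2dt<\infty$ and $\int_0^T\phi_tdt=0$. The position is $\Phi_t:=\int_0^t\phi_udu$ and the profit is
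\[
V^\phi:=-\int_0^T\phi_tS_tdt-\frac\Lambda2\int_0^T\phi_t^2dt .
\]
Dolinsky and Greenstein \cite[Theorem 1.1]{DG} proved that if $\E[\int_0^TS_t^2dt]<\infty$, then the unique maximizer of $\E[V^\phi]$ over $\mathcal A^\Delta$ is
\begin{equation}\label{opt}
\hat\phi_t=\frac1\Lambda\left(\frac{M_0}T+\int_0^t\frac{dM_u}{T-u}-S_t\right),
\qquad M_t:=\E\left[\int_0^TS_udu\,\Big|\,\F_{(t+\Delta)\wedge T}\right].
\end{equation}
They used it to compute the value of foresight for martingales and for fractional Brownian motion. We ask which part of this value is available without any risk. Thus, we study the \emph{riskless value}
\begin{equation}\label{R}
R(\Delta):=\sup\left\{\E[V^\phi]:\ \phi\in\mathcal A^\Delta,\ V^\phi\ge0\ \text{a.s.}\right\}.
\end{equation}
This also covers the liquidation of $x$ shares. A liquidation strategy has the form $-x/T+\phi$ with $\phi\in\mathcal A^\Delta$, and $V^\phi$ is its gain over selling at a constant rate. The constraint then says that it never does worse than this benchmark.

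For $f\in L^2[0,T]$ write $\bar f_t:=\frac1t\int_0^tf_udu$. If $\phi\in\mathcal A^\Delta$ and $X:=S+\Lambda\phi$, then $\bar X_T=\bar S_T$ and
\begin{equation}\label{regret}
V^\phi=\Pi-\frac1{2\Lambda}\int_0^T(X_t-\bar X_T)^2dt,\qquad\text{where}\quad
\Pi:=\frac1{2\Lambda}\int_0^T(S_t-\bar S_T)^2dt .
\end{equation}
So $\Pi$ is the best profit of an investor who knows the whole path. Our first result compares the frontrunner with this investor.

\begin{thm}\label{thm1}
Let $0<\Delta<T$.

(i) If $S$ is a square integrable martingale, then the strategy \eqref{opt} never loses. More precisely, almost surely
\begin{equation}\label{path}
V^{\hat\phi}=\frac1{2\Lambda}\int_0^T\left(1-\mathbb I_{s>\Delta}\frac{(T-s)^2}{(T-s+\Delta)^2}\right)
\left(S_s-\frac{\int_s^TS_udu}{T-s}\right)^2ds\ \ge\ \frac{\Delta(2T-\Delta)}{T^2}\,\Pi .
\end{equation}

(ii) Let $S$ be arbitrary. Set $\rho:=\frac{4\Delta T}{(T+\Delta)^2}$ and $\tau(t):=\frac{tT}{(1-\rho)T+\rho t}$. The position
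$\Phi_t:=\frac t\Lambda(\bar S_{\tau(t)}-\bar S_t)$
defines a strategy $\phi\in\mathcal A^\Delta$ with $V^\phi=\rho\Pi$ on every path. Moreover, there is a bounded martingale $S$ for which $\max_{\phi\in\mathcal A^\Delta}\E[V^\phi]=\rho\,\E[\Pi]>0$.
\end{thm}

For the main result of this section we assume that the unseen part of the path is uncertain, in the following sense:
\begin{equation}\label{supp}
\mathbb P\left(\int_s^T(S_u-c)^2du<\varepsilon\,\Big|\,\F_s\right)>0\quad\text{a.s.,\quad for all } s\in(0,T),\ c\in\mathbb R,\ \varepsilon>0 .
\end{equation}
By rational approximation, \eqref{supp} extends to $\F_s$-measurable $c$. It holds for every continuous process with conditional full support among the real continuous paths, in particular for fractional Brownian motion in its own filtration \cite[Proposition 4.2]{GRS}. Define
\begin{equation}\label{norm}
\|S\|_*^2:=\sup\ \E\left[\Big|\sum_{j=0}^{n-1}\theta_j(S_{t_{j+1}}-S_{t_j})\Big|^2\right]\in[0,\infty],
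\end{equation}
where the supremum is over deterministic times $0=t_0<\dots<t_n<T$ and \emph{complex} $\F_{t_j}$-measurable random variables $\theta_j$ with $|\theta_j|\le1$.

\begin{thm}\label{thm2}
Assume \eqref{supp}. Then $R(0)=0$ and
\[
\lim_{\Delta\downarrow0}\frac{R(\Delta)}\Delta=\sup_{0<\Delta<T}\frac{R(\Delta)}\Delta=\frac{\|S\|_*^2}{2\Lambda}.
\]
\end{thm}

With real $\theta_j$, formula \eqref{norm} defines the classical $L^2$-integrator norm, and complex values increase its square by a factor of at most two. This norm is finite if and only if, on $[0,T)$, the process $S-S_0$ is the sum of an $L^2$-bounded martingale and an adapted process with square integrable total variation; see \cite{Bi}. Hence, under \eqref{supp}, these semimartingales are exactly the prices for which $R(\Delta)=O(\Delta)$. This is a counterpart, for markets with price impact, of the frictionless link between arbitrage and the Bichteler--Dellacherie theorem \cite{BSV}.

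We briefly discuss earlier work. Exponential utility for the frontrunner in the Bachelier model is treated in \cite{BDR}. The closest study with an almost sure constraint is \cite{DZ}, which finds the asymptotic value of foresight for super-replication in a scaling limit of discrete models. Without foresight, conditional full support excludes arbitrage of the second kind under superlinear frictions \cite{GR}. Theorem \ref{thm1}(ii) is a competitive ratio, or prophet inequality; see \cite{Co} for such inequalities in frictionless trading. Optimal competitive ratios for discrete time linear-quadratic control are characterized through Riccati recursions in \cite{GH}. Our value of $\rho$ was suggested by Arveson's distance formula \cite{Ar}, although the proof does not use it. To our knowledge, problem \eqref{R} has not been studied before.

Replacing $\phi$ by $\Lambda\phi$, we take $\Lambda=1$ in all the proofs.

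\begin{proof}[Proof of Theorem \ref{thm1}]
We use the classical identities of Hardy type
\begin{equation}\label{hardy}
\int_0^T(f_t-\bar f_T)^2dt=\int_0^T(f_t-\bar f_t)^2dt=\int_0^T\left(f_t-\frac{\int_t^Tf_udu}{T-t}\right)^2dt,\qquad f\in L^2[0,T].
\end{equation}
The first holds since $\int_0^tf_u^2du-t\bar f_t^2$ has derivative $(f_t-\bar f_t)^2$. The second follows by time reversal.

(i) Let $X=S+\hat\phi$. Integration by parts in \eqref{opt} gives $(T-t)X_t+\int_0^tX_udu=M_t$, while $\int_0^TX_udu=M_T$. Thus $(T-t)X_t-\int_t^TX_udu=M_t-M_T$. The right hand side vanishes for $t\ge T-\Delta$. For $s:=t+\Delta<T$ it equals $(T-s)S_s-\int_s^TS_udu$, because $S$ is a martingale. Applying \eqref{hardy} to both terms in \eqref{regret} yields the equality in \eqref{path}. The inequality follows from $\frac{T-s}{T-s+\Delta}\le\frac{T-\Delta}T$ for $s\ge\Delta$.

(ii) The map $\tau$ is a smooth increasing bijection of $[0,T]$, and
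\[
t+\Delta-\tau(t)=\frac{\Delta(T-\Delta-2t)^2}{(T-\Delta)^2+4\Delta t}\ge0 .
\]
Since $t/\tau(t)$ is affine, $\Phi$ is Lipschitz with $\Phi_0=\Phi_T=0$. Hence $\phi\in\mathcal A^\Delta$. For $X=S+\phi$ we have $\bar X_t=\bar S_{\tau(t)}$. Using $f_t-\bar f_t=t\frac d{dt}\bar f_t$ and $\tau'(t)=(1-\rho)\tau(t)^2/t^2$, we get
\[
(X_t-\bar X_t)^2=(1-\rho)\left(S_{\tau(t)}-\bar S_{\tau(t)}\right)^2\tau'(t).
\]
So \eqref{regret} and \eqref{hardy} give $V^\phi=\rho\Pi$.

Finally, let $a:=(T+\Delta)/2$ and let $S_t=\xi\,\mathbb I_{t\ge a}$, with a fair sign $\xi$ and the natural filtration. Then $2\Pi=a(T-a)/T$, and by \eqref{path}
\[
2(\Pi-V^{\hat\phi})=\int_\Delta^a\frac{(T-a)^2}{(T-s+\Delta)^2}ds=\frac{(T-a)^3}{aT}=2(1-\rho)\Pi .\qedhere
\]
\end{proof}

Next, we turn \eqref{R} into a problem without foresight. For an $(\F_s)$-progressively measurable $\psi$ with $\int_0^T\psi_s^2ds<\infty$, set
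\begin{equation}\label{G}
\Psi_s:=\int_0^s\psi_udu,\qquad
G_s:=-\int_0^s\left(\psi_uS_u+\frac{\psi_u^2}2\right)du-\frac{\Psi_s^2}{2\Delta}.
\end{equation}
Let $\mathcal B^\Delta$ be the set of such $\psi$ with $\psi=-S$ on $[0,\Delta)$ and $G\ge0$ on $[0,T]$. By the Cauchy--Schwarz inequality, the first condition already gives $G\ge0$ on $[0,\Delta]$. The proof below shows that $G_s$, $s\geq\Delta$, is the profit which the frontrunner can lock in once she has seen the price up to time $s$.

\begin{lem}\label{lem1}
Assume \eqref{supp} and let $\Lambda=1$. Then $R(0)=0$, and $R(\Delta)=\sup_{\psi\in\mathcal B^\Delta}\E[G_T]$ for $0<\Delta<T$.
\end{lem}

\begin{proof}
Let $\phi\in\mathcal A^\Delta$ and $X=S+\phi$. Set $\psi_s:=\mathbb I_{s\ge\Delta}X_{s-\Delta}-S_s$ and $c_s:=-\Psi_s/\Delta$. For $s=t+\Delta\in[\Delta,T]$ we have
\begin{equation}\label{G2}
\Psi_s=\int_0^tX_udu-\int_0^sS_udu,\qquad
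G_s=\frac12\int_0^sS_u^2du-\frac12\int_0^tX_u^2du-\frac{\Psi_s^2}{2\Delta}.
\end{equation}
Since $V^\phi=\frac12\int_0^T(S_u^2-X_u^2)du$ and $\int_t^TX_udu-\int_s^TS_udu=\Delta c_s$, expanding the squares gives
\begin{equation}\label{key}
V^\phi=G_s+\frac12\int_s^T(S_u-c_s)^2du-\frac12\int_t^T(X_u-c_s)^2du .
\end{equation}
In particular $V^\phi\le G_T$. If $V^\phi\ge0$, then \eqref{supp} and \eqref{key} show that the $\F_s$-measurable event $\{G_s<-\varepsilon\}$ is null for each $\varepsilon>0$. As $G$ is continuous, $\psi\in\mathcal B^\Delta$.

Conversely, let $\psi\in\mathcal B^\Delta$. Define $X_t:=S_{t+\Delta}+\psi_{t+\Delta}$ for $t<T-\Delta$ and $X_t:=-\Psi_T/\Delta$ for $t\ge T-\Delta$. Then $\phi:=X-S\in\mathcal A^\Delta$, and \eqref{key} gives $V^\phi=G_T\ge0$.

Finally, let $\phi\in\mathcal A^0$ satisfy $V^\phi\ge0$, and let $t<T$. The first part applies for every small $\Delta>0$, so \eqref{G2} gives $(\Phi_t-\int_t^{t+\Delta}S_udu)^2\le\Delta\int_0^TS_u^2du$. Letting $\Delta\downarrow0$ we get $\Phi_t=0$.
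\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Subtracting $S_0$ changes neither \eqref{R}, \eqref{supp} nor \eqref{norm}, so assume that $S_0=0$. In terms of $c:=-\Psi/\Delta$, formula \eqref{G} reads
\begin{equation}\label{Gc}
\frac{2G_s}\Delta=2\int_0^s(S_u-c_u)\dot c_udu-\Delta\int_0^s\dot c_u^2du .
\end{equation}
We proceed in three steps.

\medskip\noindent\textbf{Step I:}
We show that $2R(\Delta)\le\Delta\|S\|_*^2$. We may assume that $\|S\|_*<\infty$. Then the elementary integrals of $S$ with integrands bounded by one are bounded in probability. By the Bichteler--Dellacherie theorem, $S$ is a semimartingale on $[0,t]$ for each $t<T$.

Let $\psi\in\mathcal B^\Delta$, $Z:=S-c$ and $\delta>0$. The It\^o formula and \eqref{Gc} give
\[
Q_t:=\delta^2+2\int_0^tZ_{u-}dS_u+[S]_t=\delta^2+Z_t^2+2\int_0^tZ_u\dot c_udu\ \ge\ \delta^2+Z_t^2+\frac{2G_t}\Delta .
\]
Since $G\ge0$, we have $Q>Z^2$. Hence $\zeta:=\big(Z+i\sqrt{Q-Z^2}\big)/Q$ is an adapted RCLL process with $\re\zeta=Z/Q$ and $|\zeta|^2=1/Q$. Let $U$ be the complex solution of $dU=U_-\zeta_-dS$, $U_0=\delta$. Then
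\[
d|U|^2=|U_-|^2\left(2\re\zeta_-\,dS+|\zeta_-|^2d[S]\right)=|U_-|^2\,\frac{dQ}{Q_-}.
\]
The process $Q$ solves the same linear equation with the same initial value, so $|U|^2=Q$. Therefore $U_t=\delta+\int_0^t\theta_{u-}dS_u$, where $\theta:=U\zeta$ has modulus one. The Riemann sums of this integral converge in probability, and the Fatou lemma gives
\[
\frac2\Delta\,\E[G_t]\le\E[|U_t|^2]\le(\delta+\|S\|_*)^2 .
\]
Let $\delta\downarrow0$ and $t\uparrow T$, and apply the Fatou lemma and Lemma \ref{lem1}.

\medskip\noindent\textbf{Step II:}
We prepare the lower bound. Fix $t_j,\theta_j$ as in \eqref{norm}, and now write $U_j:=\sum_{k<j}\theta_k(S_{t_{k+1}}-S_{t_k})$. It remains to prove that
\begin{equation}\label{goal}
\liminf_{\Delta\downarrow0}\ 2R(\Delta)/\Delta\ \ge\ \E[|U_n|^2].
\end{equation}
Each $\theta_j$ is the average of two $\F_{t_j}$-measurable variables of modulus one. So by convexity we may assume that $|\theta_j|=1$. We may also assume that $U_j/\theta_j$ is never a nonzero real number. Indeed, for $j=1,2,\dots$ in turn, multiply $\theta_j$ by $e^{i\varepsilon}$ on the event where this fails. The new $U_n$ tends to the old one as $\varepsilon\downarrow0$, and the Fatou lemma applies. Choose also an $\F_{t_n}$-measurable $\theta_n$ with $|\theta_n|=1$ and $\re(U_n/\theta_n)=0$. Define
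\[
z_j:=\re(U_j/\theta_j),\qquad z_j^-:=\re(U_j/\theta_{j-1}),\qquad \gamma_j:=S_{t_j}-z_j,\qquad g_j:=|U_j|^2-z_j^2 .
\]
From $U_j/\theta_{j-1}=U_{j-1}/\theta_{j-1}+S_{t_j}-S_{t_{j-1}}$ we get, for $1\le j\le n$,
\begin{equation}\label{rec}
S_{t_j}-\gamma_{j-1}=z_j^-,\qquad |U_j|^2-(z_j^-)^2=g_{j-1}.
\end{equation}
Moreover, $g_n=|U_n|^2$, and $g_j>0$ if and only if $U_j\ne0$. By \eqref{rec}, $U_j=0$ implies $U_0=\dots=U_j=0$, and hence $\gamma_j=0$.

\medskip\noindent\textbf{Step III:}
We prove \eqref{goal}. For small $\Delta$, define an adapted process $c$ as follows. On $[0,\Delta]$ let $c_s=\frac1\Delta\int_0^sS_udu$. For each $j\ge1$ with $U_j\neq0$, let $c$ move linearly to $\gamma_j$ during $[t_j,t_j+\sqrt\Delta]$. At all other times $c$, and so $G$, stays constant.

Fix a path and let $\Delta\downarrow0$. By right continuity, $c_\Delta\to0$ and $0\le G_\Delta/\Delta\to0$. In particular $c_{t_j}\to\gamma_{j-1}$ for all $j\geq1$. Let $U_j\ne0$. By \eqref{Gc}, the function $f_j^\Delta(r):=\frac2\Delta G_{t_j+r\sqrt\Delta}$, $r\in[0,1]$, has the almost everywhere derivative
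\[
2(S-c)_{t_j+r\sqrt\Delta}\,(\gamma_j-c_{t_j})-\sqrt\Delta\,(\gamma_j-c_{t_j})^2 .
\]
By \eqref{rec}, this converges uniformly to the derivative of the concave function
\[
f_j(r):=|U_j|^2-\big((1-r)z_j^-+rz_j\big)^2,\qquad f_j(0)=g_{j-1},\quad f_j(1)=g_j>0 .
\]
By induction on $j$, also $f^\Delta_j\to f_j$ uniformly. If $g_{j-1}>0$, then $f_j>0$ on $[0,1]$. If $g_{j-1}=0$, then this is the first move, so $f_j^\Delta(0)=2G_\Delta/\Delta\ge0$, while $f_j'(0)>0$ and $f_j>0$ on $(0,1]$. In both cases $f_j^\Delta\ge0$ for small $\Delta$.

Thus, on each path, $G\ge0$ on $[0,T]$ for all small $\Delta$, and $2G_T/\Delta\to|U_n|^2$. Freezing $c$ at the stopping time $\inf\{s:G_s<0\}$ gives an element of $\mathcal B^\Delta$ with the same pathwise limit. Lemma \ref{lem1} and the Fatou lemma yield \eqref{goal}.
\end{proof}

For a square integrable martingale, $\|S\|_*^2=\E[(S_{T-}-S_0)^2]$. The next example shows the effect of a drift.

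\begin{exm}
Let $S_t=W_t+\mu t$ in the filtration of a Brownian motion $W$, where $\mu\ge0$. We claim that
\[
\lim_{\Delta\downarrow0}\frac{R(\Delta)}\Delta=\frac1{2\Lambda}\,\E\left[\Big(\max_{0\le t\le T}S_t\Big)^2\right].
\]
In the notation of Step II, let $\theta_j=\pm1$ be the sign of $U_j$. Then $|U_{j+1}|\ge(|U_j|+S_{t_{j+1}}-S_{t_j})^+$, and so $|U_n|\ge S_{t_n}-\min_jS_{t_j}$. Since $S_T-\min S$ has the law of $\max S$, this gives the lower bound.

For the upper bound, let $F(t,r)\ge r^2$ be the second moment at time $t$ of a Brownian motion with drift $\mu$, started at $r\ge0$ and reflected at zero. Then $F_t=\frac12F_{rr}+\mu F_r$ and $F_r(t,0)=0$. By the Girsanov theorem,
\[
F_r(t,r)=2\,\E\left[(r+S_t)\,\mathbb I_{r+\min_{[0,t]}S>0}\right]=2re^{-\mu r-\mu^2t/2}\,\E\big[e^{\mu\beta^r_t}\big],
\]
where $\beta^r$ is a three-dimensional Bessel process started at $r$. Hence $e^{\mu r}F_r/r$ is nondecreasing in $r$, that is, $F_{rr}-F_r/r\ge-\mu F_r$. Now let $U=\int\theta\,dS$ with $|\theta|=1$, and let $x$ be the cosine of the angle between $\theta_t$ and $U_t$. The drift of $F(T-t,|U_t|)$ is zero when $U_t=0$, and otherwise equals
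\[
-\mu(1-x)F_r-\tfrac12(1-x^2)\left(F_{rr}-F_r/r\right)\le-\tfrac\mu2(1-x)^2F_r\le0 .
\]
Thus $\E[|U_t|^2]\le F(T,0)=\E[(\max S)^2]$ for $t<T$, and the claim follows from Theorem \ref{thm2}.
\end{exm}

\section{The Fractional Brownian Market}
\noindent
Let $B$ be a fractional Brownian motion with Hurst parameter $H\in(0,1)$, normalized by $\E[B_t^2]=t^{2H}$. In this section $S=B$, and $(\F_t)$ is the augmented filtration of $B$. We write $R(T,\Delta)$ for the value \eqref{R}.

For $H=1/2$, Theorem \ref{thm2} gives $R(T,\Delta)\sim\Delta T/(2\Lambda)$ as $\Delta\downarrow0$. For $H\ne1/2$ the price is not a semimartingale, so $R(T,\Delta)/\Delta\to\infty$. In this case an investor who accepts losses earns on average an amount of order $T^{1+2H}$, even without foresight \cite{GNR,DG}. Our aim is to find the order of the riskless value.

The answer involves an ordinary investor with a position limit. Let $v(L)$ be the supremum of $\E[V^\phi]$ over $\phi\in\mathcal A^0$ with $|\Phi|\le1$, for the horizon $L$ and $\Lambda=1$. A strategy is a nonanticipating functional of $B$, and it can be applied to the increments of $B$ after any fixed time. Hence $v\geq0$ is superadditive, and we can define
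\[
\kappa_H:=\lim_{L\to\infty}\frac{v(L)}L=\sup_{L>0}\frac{v(L)}L .
\]

\begin{thm}\label{thm3}
For every $H\in(0,1)$,
\begin{equation}\label{lim}
\lim_{\Delta/T\to0}\frac{\Lambda\,R(T,\Delta)}{\Delta^HT^{1+H}}=r_H:=2^H\left(\frac{\kappa_H}{1+H}\right)^{1+H}.
\end{equation}
Moreover, with $A_H:=\Gamma(2H+1)(1-\sin\pi H)$,
\begin{equation}\label{bounds}
\frac{A_H}{8H^H}\le r_H\le\frac{A_H}{4H^H}.
\end{equation}
In particular, $r_H>0$ if and only if $H\neq1/2$.
\end{thm}

So for $H\ne1/2$ and small $\Delta/T$, the riskless part of the frontrunner's value is of relative order $(\Delta/T)^H$. Consequently the strategy \eqref{opt} then loses with positive probability, in contrast to Theorem \ref{thm1}(i).

The exponents have a simple informal explanation. Unwinding $m$ shares inside the visible window costs $m^2/(2\Delta)$, so a wealth $w$ insures positions up to $m=\sqrt{2\Delta w}$. By self-similarity, the position limit $m$ allows profits at the rate $\kappa_Hm^{2H/(1+H)}$. This suggests the equation $\dot w=\kappa_H(2\Delta w)^{H/(1+H)}$, whose maximal solution from zero is $r_H\Delta^Ht^{1+H}$.

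\subsection{Auxiliary Estimates}
Let $\alpha:=H-\frac12$ and $c_H:=\sqrt{\Gamma(2H+1)\sin\pi H}/\Gamma(H+\frac12)$. By \cite{NVV}, there is a Brownian motion $W$ which generates $(\F_t)$ and satisfies
\[
B_t=\int_0^tK(t,s)dW_s,\qquad
K(t,s):=c_H\left(\Big(\frac ts\Big)^\alpha(t-s)^\alpha-\alpha s^{-\alpha}\int_s^tu^{\alpha-1}(u-s)^\alpha du\right).
\]
For $a\ge0$, the process $B^a_t:=\int_0^tK(t,s)dW_{a+s}$ is a fractional Brownian motion independent of $\F_a$. Extend $W$ independently to negative times. By \cite{MVN}, the process
$\tilde B_t:=c_H\int_{\mathbb R}\big((t-s)_+^\alpha-(-s)_+^\alpha\big)dW_s$
is a fractional Brownian motion as well. Below, $C$ denotes constants which depend only on $H$, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb P)$. The next lemma is of a known type; see \cite{Pi}.

\begin{lem}\label{lem2}
Let $D_t=\tilde B_t-B_t$, or let $D_t=B_{a+t}-B_a-B_t^a$ for some $a\ge0$. Then $D$ is absolutely continuous and $\|\dot D_t\|_2\le Ct^{H-1}$ for $t>0$.
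\end{lem}

\begin{proof}
We have $\partial_tK(t,s)=c_H\alpha(t/s)^\alpha(t-s)^{\alpha-1}$, and $K(t,s)-c_H(t-s)^\alpha\to0$ as $t\downarrow s$. Consider
\[
c_H\alpha\int_{-\infty}^0(t-s)^{\alpha-1}dW_s+c_H\alpha\int_0^t\big(1-(t/s)^\alpha\big)(t-s)^{\alpha-1}dW_s .
\]
The kernels are square integrable, so by homogeneity the norm of this variable is $Ct^{H-1}$. This is integrable at zero, and the stochastic Fubini theorem identifies the variable as the derivative of $\tilde B-B$. Next, $\tilde B_{a+\cdot}-\tilde B_a-B^a$ has the law of $\tilde B-B$. The second case follows by subtraction, since $(a+t)^{H-1}\le t^{H-1}$.
\end{proof}

Call $\Psi$ a \emph{position} on $[a,b]$ if it is adapted and absolutely continuous with $\int_a^b\dot\Psi_u^2du<\infty$. Its endpoints need not vanish. Its gain, marked to market, is
\begin{equation}\label{J}
J_{a,b}(\Psi):=\Psi_a(B_b-B_a)+\int_a^b\dot\Psi_u(B_b-B_u)du-\frac12\int_a^b\dot\Psi_u^2du .
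\end{equation}
The gain is additive over adjacent intervals, and it equals the profit when $\Psi_a=\Psi_b=0$. Adding an absolutely continuous process $D$ to the price changes it by $\int_a^b\Psi_u\dot D_udu$. If time is multiplied by $h$, the price by $h^H$ and the position by $h^{1+H}$, then the gain is multiplied by $h^{1+2H}$.

\begin{lem}\label{lem3}
Let $\Psi$ be a position on $[a,a+\ell]$ and let $h>0$.

(i) If $\sup_s\|\Psi_s\|_2\le h^{1+H}$, then
\[
\E\Big[\sup_{a\le s\le a+\ell}J_{a,s}(\Psi)\Big]\le C(h^{1+H}\ell^H+\ell^{1+2H})\qquad\text{and}\qquad
\E[J_{a,a+\ell}(\Psi)]\le C(\ell+h)h^{2H}.
\]
In particular $\kappa_H<\infty$.

(ii) If $|\Psi|\le m$ for an $\F_a$-measurable $m$ with $\|m\|_2\le h^{1+H}$, then
\[
\E[J_{a,a+\ell}(\Psi)]\le\kappa_H\ell h^{2H}+C(h^{1+2H}+h^{1+H}\ell^H).
\]
\end{lem}

\begin{proof}
(i) Let $\omega$ be the oscillation of $B$ on $[a,a+\ell]$, so that $\|\omega\|_2=C\ell^H$. By \eqref{J}, $J_{a,s}(\Psi)\le|\Psi_a|\omega+\ell\omega^2/2$. This gives the first estimate. For the second, split the interval into $\lceil\ell/h\rceil$ pieces of length at most $h$.

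(ii) First let $a=0$ and $m=1$, so that $\Psi_0$ is deterministic. Buy $\Psi_0$ shares at a constant rate on $[0,1]$, apply $\Psi$ to $B_{1+\cdot}-B_1$, and unwind at a constant rate on $[\ell+1,\ell+2]$. The two added intervals have expected gain at least $-C$. Hence $\E[J_{0,\ell}(\Psi)]\le v(\ell+2)+C\le\kappa_H\ell+C$. By scaling, for any constant $m$ the bound becomes
\[
\kappa_H\ell\,m^{2H/(1+H)}+Cm^{(1+2H)/(1+H)} .
\]
In the general case, this bounds the conditional expectation, given $\F_a$, of the gain computed with the price $B^a_{\cdot-a}$. Both exponents are smaller than two, so we can apply the Jensen inequality. By Lemma \ref{lem2}, returning to the price $B$ adds at most $\E[m\int_0^\ell|\dot D_t|dt]\le Ch^{1+H}\ell^H$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
By self-similarity, $R(T,\Delta)=\Delta^{1+2H}R(T/\Delta,1)$. So we take $\Delta=\Lambda=1$ and let $T\to\infty$. The proof has four steps.

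\medskip\noindent\textbf{Step I:}
We prove the upper bound in \eqref{lim}. Let $\psi\in\mathcal B^1$; all the estimates will be uniform in $\psi$. Set $w_s:=J_{0,s}(\Psi)+B_s^2/2$. Then \eqref{G} reads $G_s=w_s-(\Psi_s+B_s)^2/2$, and so
\begin{equation}\label{limit}
0\le G_s\le w_s,\qquad|\Psi_s|\le\sqrt{2w_s}+|B_s| .
\end{equation}
By \eqref{J} and \eqref{limit}, $\mu:=\sup_{s\le T}\|\Psi_s\|_2$ is finite. Apply the first estimate of Lemma \ref{lem3}(i) on pieces of length at most $\sqrt T$. For $T\geq1$ this gives $\sup_s\E[w_s]\le C(\mu T^{(1+H)/2}+T^{1+H})$. Together with \eqref{limit}, we obtain
\begin{equation}\label{apriori}
\mu^2+\sup_{s\le T}\E[w_s]\le CT^{1+H}.
\end{equation}

Split $[0,T]$ into equal intervals of length $\ell\sim\sqrt T\log T$, and let $[a,a+\ell]$ be one of them. Set $m:=\sqrt{2w_a}$, $\Psi':=(-m)\vee(\Psi\wedge m)$ and $\Psi'':=\Psi-\Psi'$. The product of the derivatives of $\Psi'$ and $\Psi''$ vanishes almost everywhere. Hence
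\[
J_{a,a+\ell}(\Psi)=J_{a,a+\ell}(\Psi')+J_{a,a+\ell}(\Psi'').
\]
By \eqref{limit}, $|\Psi''_s|\le\sqrt{2J_{a,s}(\Psi)^+}+2|B_s|$. So Lemma \ref{lem3}(i) and \eqref{apriori} give
\[
\sup_s\|\Psi_s''\|_2^2\le C(\mu\ell^H+\ell^{1+2H}+T^{2H})=o(T^{1+H}).
\]
Thus the second estimate of Lemma \ref{lem3}(i) applies to $\Psi''$ with $h=o(\sqrt T)$. Lemma \ref{lem3}(ii) applies to $\Psi'$ with $h^{2+2H}=2\E[w_a]\le CT^{1+H}$ (if this is zero, then $\Psi'=0$). Since $\sqrt T=o(\ell)$, we conclude that
\[
\E[J_{a,a+\ell}(\Psi)]\le\kappa_H\ell\,(2\E[w_a])^{H/(1+H)}+o(\ell T^H).
\]

Fix $\varepsilon>0$. Put $q(y):=\kappa_H(2y)^{H/(1+H)}+\varepsilon$ and
\[
y_k:=T^{-1-H}\left(\E[J_{0,k\ell}(\Psi)]+T^{2H}/2\right)\ge T^{-1-H}\E[w_{k\ell}]\ge0 .
\]
For large $T$ we have $y_{k+1}\le y_k+q(y_k)\ell/T$. As $q$ is nondecreasing, $\int_0^{y_k}dy/q(y)$ increases by at most $\ell/T$ at each step. Also $y_0\to0$. By \eqref{limit} and Lemma \ref{lem1}, the number $y^*:=\limsup_TR(T,1)/T^{1+H}$ satisfies $\int_0^{y^*}dy/q(y)\le1$. Letting $\varepsilon\downarrow0$ gives $y^*\le r_H$.

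\medskip\noindent\textbf{Step II:}
For the lower bound we may assume that $\kappa_H>0$. In this step we construct a position on $[0,\infty)$ which uses no foresight and grows at almost the required rate.

Fix $0<\kappa<\kappa_H$. For $L$ large there is a position $\Xi$ on $[0,L]$ with $\Xi_0=\Xi_L=0$ and $|\Xi|\le1$, such that $\int_0^L\dot\Xi_u^2du$ is bounded by a constant and
\begin{equation}\label{base}
\E[J_{0,L}(\Xi)]\ge\kappa L+\int_0^LCt^{H-1}dt,
\end{equation}
with $C$ from Lemma \ref{lem2}. Indeed, take a nearly optimal strategy for $v(L-1)$. Its rate belongs to $L^2(dt\otimes\mathbb P)$, since its expected profit is finite. Freeze it when the integral of the squared rate reaches $N$, and unwind at a constant rate on $[L-1,L]$. As $N\to\infty$ the rates converge in $L^2(dt\otimes\mathbb P)$, and so the expected profits converge.

Fix $0<b<\kappa L/(1+H)$. In Steps II and III, constants may depend on $L,\Xi,b$. Set $h_k:=bk$ and $t_k:=L(h_1+\dots+h_k)=Lbk(k+1)/2$. Let $\Xi^k$ be the functional $\Xi$ evaluated at the Brownian motion $h_k^{-1/2}(W_{t_{k-1}+h_ku}-W_{t_{k-1}})$, $u\in[0,L]$. Define
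\[
\Phi_t:=h_k^{1+H}\,\Xi^k_{(t-t_{k-1})/h_k}\quad\text{for } t\in[t_{k-1},t_k],\qquad
\xi_k:=h_k^{-1-2H}J_{t_{k-1},t_k}(\Phi).
\]
The variables $\xi_k$ are bounded in $L^2$. Lemma \ref{lem2} with $a=t_{k-1}$, scaling and \eqref{base} give $\E[\xi_k]\ge\kappa L$.

Let $j\le k-2$ and $a=t_j$. If $\xi_k$ is computed with the price $B^a_{\cdot-a}$, it becomes independent of $\xi_j$. By Lemma \ref{lem2}, this changes it in $L^2$ by at most $Ch_k^{1-H}(t_{k-1}-t_j)^{H-1}\le C(k-j)^{H-1}$. Hence $|\mathrm{Cov}(\xi_j,\xi_k)|\le C(1+|k-j|)^{H-1}$ for all $j,k$, and a sum of $n$ consecutive $\xi_k$ has variance at most $Cn^{1+H}$.

Let $\Sigma_n:=\sum_{k\le n}(\xi_k-\E[\xi_k])$. For $n\le2^p$, the sum $\Sigma_n$ splits into dyadic blocks, with at most one block of each length. Thus
\[
\Big\|\max_{n\le2^p}|\Sigma_n|\Big\|_2\le C\sum_{i=0}^p\left(2^{p-i}\,2^{i(1+H)}\right)^{1/2}\le C\,2^{p(1+H)/2}.
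\]
By the Borel--Cantelli lemma, $\Sigma_n/n\to0$ a.s. Summation by parts and the choice of $b$ now give
\begin{equation}\label{lln}
\liminf_{n\to\infty}\frac{J_{0,t_n}(\Phi)}{h_n^{2+2H}}\ge\frac{\kappa L}{(2+2H)b}>\frac12\qquad\text{a.s.}
\end{equation}

\medskip\noindent\textbf{Step III:}
We use the foresight to remove the risk. If the investor follows $\Phi$ up to time $t$ and then unwinds at a constant rate on $[t,t+1]$, her profit is
\[
\mathcal L_t:=J_{0,t}(\Phi)+\Phi_t\int_t^{t+1}(B_u-B_t)du-\frac{\Phi_t^2}2 .
\]
This process is continuous, starts at zero, and is adapted to the frontrunner's filtration. Let $\omega_n$ be the oscillation of $B$ on $[t_{n-1},t_n+1]$. Since $\sum_n\E[\omega_n^2]/n^{2+2H}<\infty$, we have $\omega_n=o(n^{1+H})$ a.s. For $t\in[t_{n-1},t_n]$,
\[
\mathcal L_t\ge J_{0,t_{n-1}}(\Phi)-\tfrac12h_n^{2+2H}-C\left(h_n^{1+H}\omega_n+h_n^{1+2H}\right).
\]
By \eqref{lln}, $\mathcal L_t\to\infty$ a.s. So, given $\varepsilon>0$, there is $x>0$ such that the event $E:=\{\inf_{t\ge0}\mathcal L_t>-x\}$ has probability at least $1-\varepsilon$.

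For a horizon $T$, follow $\Phi$ up to the last $t_n\le T-1$ and stop. However, if $\mathcal L$ reaches $-x$ earlier, unwind at a constant rate during the next unit of time and stop. The profit of this strategy is always at least $-x$. We have $h_n^2\sim2bT/L$. So by \eqref{lln}, on $E$ the profit divided by $T^{1+H}$ has lower limit at least $2^H(b/L)^{1+H}$.

It remains to earn the amount $x$ first. On $[0,T_0]$, the strategy of Theorem \ref{thm1}(ii) earns a nonnegative amount with the law of
\[
\frac{2T_0^{2+2H}}{(T_0+1)^2}\int_0^1(B_t-\bar B_1)^2dt .
\]
Choose $T_0$ so large that this amount exceeds $x$ with probability at least $1-\varepsilon$. If it does, continue with the above strategy for the horizon $T-T_0$, viewed as a functional of the price and applied to $B_{T_0+\cdot}-B_{T_0}$. Otherwise stop. The total profit is nonnegative, and by the Fatou lemma
\[
\liminf_{T\to\infty}\frac{R(T,1)}{T^{1+H}}\ge(1-2\varepsilon)\,2^H(b/L)^{1+H}.
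\]
Letting $\varepsilon\downarrow0$, $b\uparrow\kappa L/(1+H)$ and $\kappa\uparrow\kappa_H$, we obtain \eqref{lim}.

\medskip\noindent\textbf{Step IV:}
We prove \eqref{bounds} with the help of a discounted forecast, a standard tool in linear-quadratic trading (see, for instance, \cite{LN}). For $\lambda>0$ and $t\in\mathbb R$ let
\[
Y_t:=\E\left[\int_t^\infty\lambda e^{-\lambda(u-t)}(\tilde B_u-\tilde B_t)du\,\Big|\,\tilde\F_t\right],
\]
where $\tilde\F_t$ is generated by the increments of $W$ on $(-\infty,t]$. This is a stationary centered Gaussian process. The variable $\int_0^\infty\lambda e^{-\lambda u}\tilde B_udu$ has variance $\frac12\Gamma(2H+1)\lambda^{-2H}$. It is the sum of $Y_0$ and of the independent variable $c_H\Gamma(\alpha+1)\lambda^{-\alpha}\int_0^\infty e^{-\lambda s}dW_s$. Therefore
\[
y:=\E[Y_t^2]=\tfrac12A_H\lambda^{-2H}.
\]
Next, $\tilde B_t+Y_t-\lambda\int_0^tY_udu$, $t\geq0$, is a square integrable martingale. Let $\Psi$ be an $(\tilde\F_t)$-adapted position with $|\Psi|\le1$ and $\dot\Psi\in L^2(dt\otimes\mathbb P)$. Integration by parts and Lemma \ref{lem2} give, uniformly in $\Psi$,
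\begin{equation}\label{lq}
\E[J_{0,L}(\Psi)]=\E\left[\int_0^L\Big((\dot\Psi_t+\lambda\Psi_t)Y_t-\frac{\dot\Psi_t^2}2\Big)dt\right]+O(1+L^H).
\end{equation}

If $\Psi_0=\Psi_L=0$, then $\int_0^L\dot\Psi_t^2dt\ge\int_0^L(\dot\Psi_t+\lambda\Psi_t)^2dt-\lambda^2L$. So \eqref{lq} yields $\kappa_H\le(y+\lambda^2)/2$. For $H=1/2$ we let $\lambda\downarrow0$ and get $r_H=0$, as required. Assume from now on that $H\ne1/2$. The choice $\lambda^{2+2H}=HA_H/2$ gives the upper bound in \eqref{bounds}.

For the lower bound let $\eta_t:=\int_{-\infty}^te^{-\lambda(t-u)}Y_udu$, so that $\dot\eta+\lambda\eta=Y$. As $\eta$ is stationary and Gaussian, $\eta_t$ and $\dot\eta_t$ are independent. Neither vanishes, since $Y$ is a nonzero moving average of $W$. Hence
\[
\lambda^2\E[\eta_t^2]=\vartheta y,\qquad\E[\dot\eta_t^2]=(1-\vartheta)y
\]
for some $\vartheta\in(0,1)$, which by self-similarity does not depend on $\lambda$. Let $\mathcal N$ be a standard normal variable and let $f(x):=2\mathbb P(\mathcal N\le2x)-1$. Then $|f|\le1$ and
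\[
a_1:=\E[f'(\mathcal N)]=\E[\mathcal Nf(\mathcal N)]=\sqrt{\frac8{5\pi}},\qquad a_2:=\E[f'(\mathcal N)^2]=\frac8{3\pi}.
\]
Take $\Psi_t:=f(\eta_t/\|\eta_0\|_2)$. Conditioning on $\tilde\F_0$ and using Lemma \ref{lem3}(ii), we get $\E[J_{0,L}(\Psi)]\le\kappa_HL+O(1+L^H)$. Computing the expected integrand in \eqref{lq} and letting $L\to\infty$ gives
\[
\kappa_H\ge a_1\sqrt{\frac{A_H}{2\vartheta}}\,\lambda^{1-H}-\frac{a_2(1-\vartheta)}{2\vartheta}\,\lambda^2 .
\]
Maximizing over $\lambda$, we arrive at
\[
r_H\ge\frac{A_H}4\cdot\frac{a_1^2}{a_2^{1-H}}\cdot\frac{(1-H)^{1-H}}{\vartheta^H(1-\vartheta)^{1-H}}\ge\frac{A_H}{8H^H},
\]
because $a_1^2>\frac12$, $a_2<1$ and $\vartheta^H(1-\vartheta)^{1-H}\le H^H(1-H)^{1-H}$. This completes the proof. \qed

\begin{remark}
For $H\neq1/2$, the nearly optimal strategies of Step III use future prices after time $T_0$ for one purpose only, which is to carry out a stop-loss order at a known cost. The leading order profit comes from the past increments of $B$, which every investor observes. Without foresight none of it can be earned without risk, since $R(T,0)=0$. We do not have a closed formula for $\kappa_H$ when $H\ne1/2$, so our explicit knowledge of $r_H$ is limited to \eqref{bounds}.
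\end{remark}

\begin{thebibliography}{99}

\bibitem{AC} R. Almgren and N. Chriss, \emph{Optimal execution of portfolio transactions}, Journal of Risk, \textbf{3}, 5--39, (2001).

\bibitem{Ar} W. Arveson, \emph{Interpolation problems in nest algebras}, Journal of Functional Analysis, \textbf{20}, 208--233, (1975).

\bibitem{BDR} P. Bank, Y. Dolinsky and M. R\'asonyi, \emph{What if we knew what the future brings? Optimal investment for a frontrunner with price impact}, Applied Mathematics and Optimization, \textbf{86}, (2022). arXiv:2108.04291.

\bibitem{BSV} M. Beiglb\"ock, W. Schachermayer and B. Veliyev, \emph{A direct proof of the Bichteler--Dellacherie theorem and connections to arbitrage}, Annals of Probability, \textbf{39}, 2424--2440, (2011).

\bibitem{Bi} K. Bichteler, \emph{Stochastic Integration with Jumps}, Cambridge University Press, 2002.

\bibitem{Co} J. Correa, A. Cristi, P. D\"utting, M. Hajiaghayi, J. Olkowski and K. Schewior, \emph{Trading prophets}, arXiv:2305.15566, (2023).

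\bibitem{DG} Y. Dolinsky and D. Greenstein, \emph{A note on optimal liquidation with linear price impact}, arXiv:2402.14100, (2024).

\bibitem{DZ} Y. Dolinsky and J. Zouari, \emph{The value of insider information for super-replication with quadratic transaction costs}, arXiv:1910.09855, (2019).

\bibitem{GH} G. Goel and B. Hassibi, \emph{Competitive control}, arXiv:2107.13657, (2021).

\bibitem{GNR} P. Guasoni, Z. Nika and M. R\'asonyi, \emph{Trading fractional Brownian motion}, SIAM Journal on Financial Mathematics, \textbf{10}, 769--789, (2019).

\bibitem{GR} P. Guasoni and M. R\'asonyi, \emph{Hedging, arbitrage and optimality with superlinear frictions}, Annals of Applied Probability, \textbf{25}, 2066--2095, (2015).

\bibitem{GRS} P. Guasoni, M. R\'asonyi and W. Schachermayer, \emph{Consistent price systems and face-lifting pricing under transaction costs}, Annals of Applied Probability, \textbf{18}, 491--520, (2008).

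\bibitem{LN} C.-A. Lehalle and E. Neuman, \emph{Incorporating signals into optimal trading}, Finance and Stochastics, \textbf{23}, 275--311, (2019).

\bibitem{MVN} B. B. Mandelbrot and J. W. Van Ness, \emph{Fractional Brownian motions, fractional noises and applications}, SIAM Review, \textbf{10}, 422--437, (1968).

\bibitem{NVV} I. Norros, E. Valkeila and J. Virtamo, \emph{An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions}, Bernoulli, \textbf{5}, 571--587, (1999).

\bibitem{Pi} J. Picard, \emph{Representation formulae for the fractional Brownian motion}, S\'eminaire de Probabilit\'es XLIII, 3--70, (2011).

\end{thebibliography}

\end{document}
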